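# Which Symmetric Functions Have Symmetry Proofs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hoare logic of Mehta and Hsu proves that a program commutes with group actions on its input and output. When a symmetric program has no proof, one can try to rewrite it. We determine when this is possible, for terminating programs over integer arithmetic with division, and for input and output actions given by expressions.

If intermediate assertions may be any computable actions, then a function has a provably symmetric implementation exactly when two conditions hold: some implementation has a step count that is constant on orbits, and some loop-free program obeys the same symmetry. With exponentiation as a primitive, assertions given by expressions suffice. With or without exponentiation, we also characterize the pre-conditions under which every symmetric computable function has such a proof. Among affine actions, they are the finite groups of transformations. Finally, over basic arithmetic, the greatest common divisor has two finite symmetries that are each provable for some implementation, but never both for the same one.

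## 1 Introduction

A symmetry belongs to a function, whereas a proof of symmetry belongs to a program. The greatest common divisor, for example, is invariant under every invertible integer change of coordinates. Euclid's algorithm inherits this invariance, although its runs on two related inputs can look quite different.

Programmers often exploit this gap. When a verifier rejects correct code, they add variables, restructure a loop, or change the algorithm. This suggests a question about any logic for symmetries: *which symmetric functions have at least one implementation that the logic can prove symmetric?*

**Prior work.** Mehta and Hsu [11] introduced a Hoare logic whose assertions are group actions. They proved it sound, showed that a non-injective assignment may have no valid post-condition, and left completeness open. These considerations all concern a fixed program. To our knowledge, the effect of changing the program has not been studied for this logic.

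**Our work.** We keep the rules of [11] and allow any reimplementation, with any number of auxiliary variables. Programs range over the integers, and their loops terminate from every state. The primitives are finitely many computable operations that include basic arithmetic and satisfy a mild growth condition. Input and output actions are given by expressions, and the input group is finitely presented. Section 3 states these conventions precisely.

The main difficulty is that an assertion must be a group action on *all* states. The logic has no way to say that a state is unreachable, so a rewritten program must also behave symmetrically on states that never arise.

**Outline.** Section 2 illustrates the problem and Section 3 fixes the setting. Our contributions are as follows.

1. We show that a function has a provably symmetric implementation if and only if it can be computed in time constant on orbits and some loop-free program satisfies the same triple. Computable assertions always suffice. Assertions given by expressions suffice when the primitives are elementary and include exponentiation (Section 4).
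2. We characterize the pre-conditions for which rewriting always succeeds: all orbits must be finite, and the action must have a loop-free equivariant self-map with finite image. Here assertions given by expressions suffice, with no need for exponentiation (Section 5).
3. We apply these results to translations and to the greatest common divisor. We also show that every admissible set of primitives leaves some invariant predicate without a provable implementation (Section 6).

All of our impossibility results allow arbitrary group actions as intermediate assertions. Sections 7 and 8 discuss related work and open questions. The appendices contain the proofs for Sections 4 and 5.

## 2 Technical Overview

### 2.1 A Warm-up Example

The function $\gcd:\mathbb Z^2\to\mathbb Z$ is invariant under the maps
$$S(u,v)=(-v,u),\qquad R(u,v)=(v,-u-v),$$
which have orders 4 and 3. To make invariance under $S$ evident, a program can replace its input by the least of its four rotations and then run Euclid's algorithm. The same idea works for $R$.

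However, $S$ and $R$ generate $SL_2(\mathbb Z)$, under which all coprime pairs form a single orbit. The loop rule requires an invariant guard. A program with both proofs would therefore have to process every coprime pair in the same number of steps, which basic arithmetic cannot do.

### 2.2 Two Obstructions

The example shows the first obstruction: proofs force *timing* to be symmetric. The second comes from the fact that the rules never record the value of a guard. A derivation therefore survives if every while loop is deleted from the program. What remains may compute a different function, but it is loop-free and has the same symmetry. Our first theorem says that there is no third obstruction when computable assertions are allowed.

### 2.3 Unreachable States

Even writing down an output takes care. Suppose the post-condition swaps $y_1$ and $y_2$, and we wish to output $(0,0)$. The obvious code ends in $y_2:=0$. The image of this assignment is not closed under the swap, so no input transformation corresponds to the swap.

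The trouble comes from states with $y_1\ne0$, which the program never reaches at that point. Our constructions give such states a different action from the reachable ones, and ensure that the two kinds of state never merge.

## 3 Programs, Assertions, and Specifications

### 3.1 Programming Model

We use the language of [11]: skip, single-variable assignments, sequencing, conditionals, and loops. Variables hold integers. A guard is a variable, which counts as true when nonzero. Every loop must terminate from every state. As in the semantics of [11], a for loop denotes a fixed number of repetitions of its body. We write $\mathrm{mod}(C)$ for the set of variables assigned in $C$, and $\|x\|$ for the maximum norm.

Expressions are built from variables, integer constants, and a set $\mathit{Ops}$ of operations. *Basic arithmetic* consists of $+$, $-$, $\times$, floor division and remainder (both zero on a zero divisor), and comparison. A *test* is an expression with values in $\{0,1\}$, and an *expression map* is a tuple of expressions. Boolean connectives and conditional expressions are definable.

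Throughout, we assume that $\mathit{Ops}$ is *admissible*:

- It is a finite set of total computable functions containing basic arithmetic.
- Some unary expression $\beta$ is nondecreasing on $\mathbb N$, satisfies $\beta(u)>u$ there, and bounds every operation: $|f(x)|\le\beta(\|x\|)$.

Basic arithmetic is admissible, with or without $2^u$. By induction on expressions, every expression map $e$ has a constant $D$ such that
$$\|e(x)\|\le\beta^D(\|x\|), \tag{1}$$
where $\beta^D$ is the $D$-th iterate.

### 3.2 The Logic

An assertion $(G,a_U)$ is an action of a group $G$ on the values of the variables $U$. Its lifting $\bar a$ fixes all other variables. For a homomorphism $\varphi:G\to H$, the triple $(G,a_U)\,C\,(H,b_V)_\varphi$ is *valid* if $[\![C]\!](\bar a_g\sigma)$ and $\bar b_{\varphi(g)}([\![C]\!]\sigma)$ agree on $V$ for all $g$ and $\sigma$. The rules of [11] are sound, and have the following shapes.

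- SKIP preserves any assertion. ASSGN and SEM-ASSGN are axioms for assignments, and the latter admits every valid triple for one assignment.
- SEQ composes two triples through an assertion on the set $\mathit{Vars}$ of all variables.
- IF requires the same triple for both branches, and a pre-condition that fixes the guard.
- WHILE passes from $(G,a_V)\,C\,(G,a_V)_{\mathbf{eq}}$ to the same triple for the loop, provided $\mathrm{mod}(C)\subseteq V$ and $a$ fixes the guard. Here $\mathbf{eq}$ is the identity homomorphism. FOR is similar, but allows any homomorphism and iterates it.
- CONST and ID are axioms whose post-conditions concern only variables outside $\mathrm{mod}(C)$.
- LIFT replaces the pre-condition by its lifting, and CONS-2 pulls it back along a homomorphism. CONS-1 replaces the post-condition by an entailed action on a subset of its variables.
- DIR-PROD merges post-conditions on disjoint variables. FREE-PROD combines two triples for the same program, with all assertions on $\mathit{Vars}$, into a triple for the free products.

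An action of a finitely presented group is *syntactic* if every generator and its inverse act by expression maps. This is the assertion syntax of [11], with inverses included among the generators. The action is *computable* if they act by computable maps.

### 3.3 Certifiable Functions

**Definition 3.1.** A *specification* consists of syntactic actions $a$ on $X=\mathbb Z^n$ and $b$ on $Y=\mathbb Z^m$ of the same group $G$, together with a computable $F:X\to Y$ that is equivariant: $F(a_gx)=b_gF(x)$.

Fix input variables $x$ and output variables $y$, which may overlap. A program *implements* $F$ if, from every state, the final value of $y$ is $F$ of the initial value of $x$. It may use further variables.

**Definition 3.2.** $F$ is *certifiable* if $\vdash(G,a_x)\,C\,(G,b_y)_{\mathbf{eq}}$ for some implementation $C$, where the derivation may use arbitrary group actions. It is *computably* or *syntactically* certifiable if all assertions in the derivation can be taken computable or syntactic, respectively.

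Using one group loses nothing. Given a post-condition $(H,b)$ and a homomorphism $\varphi$, we consider the action $g\mapsto b_{\varphi(g)}$. Our necessary conditions are proved for arbitrary triples, and CONS-1 turns our derivations into derivations of the original triple.

## 4 Characterizing Certifiable Functions

We begin by making the two conditions of Section 2.2 precise.

**Definition 4.1.** An implementation is *isochronous* if its number of steps is constant on each orbit of $a$, when the non-input variables start at zero. A step is an assignment or a guard evaluation. A *default* is any equivariant expression map $d:X\to Y$.

A default need not be related to $F$. One exists whenever $b$ has a fixed point, so the condition is automatic for invariance properties and for linear post-conditions.

**Theorem 4.2.** *For every specification, the following are equivalent.*

1. *$F$ is certifiable.*
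2. *$F$ is computably certifiable.*
3. *$F$ has an isochronous implementation, and a default exists.*

*If $\mathit{Ops}$ contains $2^u$ and consists of Kalmár elementary functions, these are also equivalent to:*

4. *$F$ is syntactically certifiable.*

Condition 3 compares only the *lengths* of related runs. They may take different branches, and their intermediate states need not be related in any way.

### 4.1 What a Derivation Forces

CONST and ID apply to programs with arbitrary control flow, so a derivation need not make the whole program run in lockstep. It does so after irrelevant code is removed.

**Lemma 4.3.** *For every program $C$ and set of variables $V$, there is a program $C|V$ that computes the same final values on $V$ and has the following property. Whenever $\vdash(G,a_U)\,C\,(H,b_V)_\varphi$, the runs of $C|V$ from $\sigma$ and $\bar a_g\sigma$ take the same branches, for all $\sigma$ and $g$.*

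**Corollary 4.4.** *If $F$ is certifiable, then it has an isochronous implementation. Moreover, every orbit lies in a set that is defined by a test and on which $F$ agrees with an expression map.*

**Lemma 4.5.** *If $F$ is certifiable, then a default exists.*

### 4.2 Building Derivations

From now on, actions are implicitly lifted to all variables. We write $\{A\}\,C\,\{B\}$ when the triple is derivable with homomorphism $\mathbf{eq}$. The next lemma resolves the problem of Section 2.3.

**Lemma 4.6.** *Let $A$ act on a block of variables $s$, and let $B$ act on $s$ together with a disjoint block $r$. Let $e$ be an expression map with*
$$B_g(s,e(s))=(A_gs,\,e(A_gs)).$$
*Then there is a sequence of assignments* $\mathbf{store}\ r:=e(s)$, *using fresh auxiliary variables, that preserves $s$, sets $r$ to $e(s)$, and satisfies* $\{A\}\ \mathbf{store}\ r:=e(s)\ \{B\}$. *If $A$ and $B$ are syntactic, or computable, then so are all assertions used.*

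To certify an isochronous program, we simulate one of its steps per loop iteration. The group acts by sending step $j$ of the run on $x$ to step $j$ of the run on $a_gx$. A history variable keeps unreachable states from merging into these runs.

The code after the loop must be equivariant even on states where the simulation is unfinished, because WHILE does not exclude them. On those states it outputs the default.

## 5 Complete Pre-Conditions

Next, we fix the pre-condition and let the function and the post-condition vary.

**Theorem 5.1.** *For a syntactic action $a$ on $X$, the following are equivalent.*

1. *Every specification with pre-condition $a$ is syntactically certifiable.*
2. *Every specification with pre-condition $a$ is certifiable.*
3. *All orbits of $a$ are finite, and some equivariant expression map $X\to X$ has finite image.*

We call such an action *complete*. The sizes of its orbits need not be bounded.

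### 5.1 Certification by Search

For finite orbits, a program can search for a table of $F$ on an invariant set containing the input, and then look up the answer. But the guard "the input is in the table" is not invariant when the table is malformed.

We repair this by also searching for a Diophantine witness that the table is correct. One expression can check the witness, which makes the guard invariant in every state. The pre-condition itself then serves as the loop invariant.

**Lemma 5.2.** *Let $\theta(w,x)$ be a test, $e(w,x)$ an expression map, and $W\subseteq\mathbb Z^k$ a computably enumerable set. Suppose that for each $w\in W$, the set $\{x:\theta(w,x)\}$ is invariant and $F=e(w,\cdot)$ on it. If these sets cover $X$ and a default exists, then $F$ is syntactically certifiable.*

### 5.2 Incomplete Actions

Each obstruction from Section 2.2 accounts for one half of condition 3.

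**Lemma 5.3.** *If $a$ has an infinite orbit, then there is a specification with pre-condition $a$ whose function agrees with no expression map on that orbit.*

**Lemma 5.4.** *Suppose that all orbits of $a$ are finite, and that every specification with pre-condition $a$ has a default. Then some equivariant expression map $X\to X$ has finite image.*

The second half is not redundant. Let a generator of $\mathbb Z$ act on $(u,v)$ by rotating $u$ cyclically within its block of $|v|+2$ consecutive integers. There are orbits of every size at least 2, and no fixed points. An orbit of prime size can then map only onto an orbit of the same size, so no equivariant self-map has finite image.

In common cases the criterion simplifies.

**Corollary 5.5.** *Let $a$ be a syntactic action.*

1. *If $a$ has a fixed point, it is complete if and only if all its orbits are finite.*
2. *If $\{a_g:g\in G\}$ is finite, then $a$ is complete.*
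3. *If $a$ is affine, it is complete if and only if $\{a_g:g\in G\}$ is finite.*

Taking $G$ trivial shows that every computable function has an implementation. Hence an uncertifiable specification always gives a valid triple that remains underivable under every rewriting.

## 6 Case Studies

### 6.1 Translations

Let $\mathbb Z$ act by $a_j(x)=x+j\mathbf v$, where $\mathbf v\in\mathbb Z^n$ has first coordinate 1. The car example of [11] has a pre-condition of this form. This action is incomplete, and we can say exactly which affine post-conditions are responsible.

**Theorem 6.1.** *Let $\mathit{Ops}$ be basic arithmetic, and let $b_1(y)=My+c$ with $M\in GL_m(\mathbb Z)$. If all eigenvalues of $M$ are roots of unity, then every computable equivariant $F$ is syntactically certifiable. Otherwise, some such $F$ is not certifiable.*

*Proof.* Let $\hat M$ be the $(m+1)\times(m+1)$ matrix of $b_1$. In the first case, $\hat M^q=I+N$ for some $q\geq1$ and nilpotent $N$. For $i\in\mathbb Z$ and $0\le r<q$,
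$$\hat M^{qi+r}=\hat M^r\sum_{l\le m}\binom il N^l,$$
so $(j,y)\mapsto b_j(y)$ is an expression map. Apply Lemma 5.2 with parameters $w=(\xi,\eta)$ ranging over the graph of $F$. The test is $x-x_1\mathbf v=\xi$, the value is $b_{x_1}(\eta)$, and the default is $b_{x_1}(0)$.

In the second case, $M$ has an eigenvalue of modulus greater than 1. This follows from Kronecker's theorem that a nonzero algebraic integer whose conjugates all lie in the closed unit disc is a root of unity. So for some basis vector $y_0$, the sequence $M^jy_0=b_j(y_0)-b_j(0)$ is not polynomially bounded in $j$.

Hence one of the equivariant functions $b_{x_1}(y_0)$ and $b_{x_1}(0)$ is not polynomially bounded on the orbit of the origin. Expression maps are polynomially bounded, so Corollary 4.4 applies. ∎

For instance, the map sending $j$ to the pair of Fibonacci numbers $(f_j,f_{j+1})$ is equivariant for $b_1(u,v)=(v,u+v)$. No implementation over basic arithmetic has a proof of this.

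### 6.2 Greatest Common Divisors

We return to the maps $S$ and $R$ of Section 2.1, with the trivial action on the output. Mansour, Schieber, and Tiwari [6] proved that no finite computation tree with operations $\{+,-,\times,/,\mathrm{mod},<\}$ decides coprimality for all pairs of integers. In particular, no test in basic arithmetic does.

**Theorem 6.2.** *Over basic arithmetic, $\gcd$ is syntactically certifiable for $\langle S\rangle$ and for $\langle R\rangle$. No single implementation has derivations for both, and $\gcd$ is not certifiable for $SL_2(\mathbb Z)$.*

*Proof.* The first claim follows from Corollary 5.5. Since $SR(u,v)=(u+v,v)$, the two maps generate $SL_2(\mathbb Z)$.

Suppose $C$ has both derivations, or one for $SL_2(\mathbb Z)$. By Lemma 4.3, all coprime inputs follow the same path through $C|\{y\}$ when the other variables start at zero. Symbolic execution gives a test $\theta$ for following this path, and an expression $e$ for its output. Then $\theta\wedge(e=1)$ decides coprimality, contradicting [6]. ∎

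### 6.3 Richer Primitives

Making $\gcd$ a primitive would remove the last example. Another invariance property then takes its place.

**Theorem 6.3.** *For every admissible $\mathit{Ops}$, some syntactic action has a computable invariant $F:X\to\{0,1\}$ that is not certifiable.*

*Proof.* Enumerate the unary expressions as $e_0,e_1,\dots$. The set $J=\{j\ge0:e_j(j)=0\}$ is decidable, and no test defines it. By the MRDP theorem (Appendix B), $J=\{j:\exists z\in\mathbb Z^l.\ p(j,z)=0\}$ for some integer polynomial $p$.

Let $\mathbb Z^{1+l}*\mathbb Z/2$ act on triples $(j,z,\epsilon)$ as follows. An element $(i,z')$ adds $z'$ to $z$, and adds $i$ to $j$ if $\epsilon=0$. The involution replaces $\epsilon$ by $1-\epsilon$ if $p(j,z)=0$, and otherwise does nothing. This action is syntactic, and the orbit of the origin is
$$O=\{\epsilon=0\}\cup\{\epsilon=1,\ j\in J\}.$$
Its indicator function is computable and invariant. If it were certifiable, Corollary 4.4 would give a test defining $O$. Substituting $z=0$ and $\epsilon=1$ would then give a test defining $J$. ∎

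## 7 Related Work

**Logics for symmetry.** The closest work is [11], whose rules and soundness theorem we use. Mehta, Gode, and Hsu [10] give a logic whose assertions are differential forms, and show it complete for loop-free programs. Differential forms can always be pulled back along a smooth assignment, which has no counterpart for group actions. Kammar and Pretnar [5] study the construction of equivariant functions from canonical inputs. The map in our proof of Corollary 5.5(2) follows that pattern.

**Relational logics and timing.** Nagasamudram and Naumann [12] relate the rules of relational Hoare logics to the alignments of runs they can express, including lockstep alignment. Restricting guards to prevent timing differences is familiar from information flow [13], as is rewriting a program to equalize its timing [1]. Lemma 4.3 belongs to this tradition and uses a simple form of program slicing. The converse needs more, because our assertions must be group actions on the entire state space. Bruni et al. [3] study how program equivalence interacts with completeness for abstract interpretation.

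**Computability and arithmetic.** The history variable is Bennett's device for avoiding erasure [2]. Our search loop resembles Kleene's normal form, and relies on Gödel's sequence coding and the MRDP theorem [8]. Condition 4 of Theorem 4.2 relies on a substitution basis for the elementary functions [7, 9]. The coprimality lower bound is from [6]; see [4] for further bounds of this kind.

## 8 Conclusion

We have described which functions the symmetry logic can certify when the implementation is free to change, and which pre-conditions always permit certification. Two directions remain open.

**Syntactic assertions.** Over basic arithmetic, we do not know whether every certifiable function is syntactically certifiable. Theorems 4.2, 5.1, and 6.1 show this only in the cases they state.

**Cost and richer data.** The search of Lemma 5.2 is far too slow for practice, and the simulation in Appendix A.3 is efficient only when arithmetic has unit cost. We have not determined the unavoidable cost of certification in bit complexity. Our results also concern only the integer semantics of [11], and real-valued programs would need a separate treatment.

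## A Appendix for Section 4

### A.1 Necessary Conditions

*Proof of Lemma 4.3.* If $V\cap\mathrm{mod}(C)=\emptyset$, let $C|V$ be skip. Otherwise define it by cases, reading a for loop as a sequence:

- An assignment is unchanged.
- $(C_1;C_2)|V$ is $C_1|V$ if $V\cap\mathrm{mod}(C_2)=\emptyset$, and $(C_1|\mathit{Vars});(C_2|V)$ otherwise.
- In a conditional, each branch $C_i$ becomes $C_i|V$.
- In a while loop, the body $C_1$ becomes $C_1|\mathit{Vars}$.

Since loops terminate, induction shows that $C|V$ and $C$ agree on $V$. The slice depends on $V$ only through $V\cap\mathrm{mod}(C)$.

Write $\sigma\approx_{C,V}\sigma'$ if the runs of $C|V$ from these states take the same branches. This is an equivalence relation. We claim that
$$\approx_{C,V\cup V'}\;=\;\approx_{C,V}\cap\approx_{C,V'}. \tag{2}$$
This is immediate if $V$ or $V'$ misses $\mathrm{mod}(C)$. Otherwise we use induction on $C$.

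For assignments and while loops, the three slices coincide. For conditionals, apply the hypothesis to the branches. For $C_1;C_2$, apply it to $C_1$ if neither set meets $\mathrm{mod}(C_2)$, and to $C_2$ if both do. If only one does, say $V$, then $C|(V\cup V')=C|V$ and
$$\approx_{C,V}\;\subseteq\;\approx_{C_1,\mathit{Vars}}\;\subseteq\;\approx_{C_1,V'}\;=\;\approx_{C,V'},$$
where the second inclusion uses the hypothesis for $C_1$. This proves (2).

We now prove $\sigma\approx_{C,V}\bar a_g\sigma$ by induction on the derivation.

- **SKIP, ASSGN, SEM-ASSGN, CONST, ID.** The slice has no branches.
- **SEQ.** The first hypothesis gives $\sigma\approx_{C_1,\mathit{Vars}}\bar a_g\sigma$. By soundness, the two states after $C_1$ lie in one orbit of the intermediate action. The second hypothesis relates them by $\approx_{C_2,V}$. With (2), this covers both forms of the slice.
- **IF.** The guards agree, and the hypothesis applies to the common branch.
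- **WHILE, FOR.** Here $V$ contains all assigned variables, so we may replace $V$ by $\mathit{Vars}$ in the slices. For the same reason, soundness of the premise shows that the two whole states remain in a common $\bar a$-orbit after each iteration. The runs therefore perform equally many iterations, and the hypothesis applies to each.
- **LIFT, CONS-2.** No new input transformations appear.
- **CONS-1, DIR-PROD.** Apply (2).
- **FREE-PROD.** The claim holds for elements of either factor, and hence for their products by transitivity. ∎

*Proof of Corollary 4.4.* Slice a certified implementation with respect to the output variables, and start the non-input variables at zero. By Lemma 4.3, all inputs in one orbit follow the same finite path, so the slice is isochronous. Symbolic execution of that path yields the test and the expression map. ∎

*Proof of Lemma 4.5.* Form $C^\circ$ from $C$ by recursively replacing while loops with skip and conditionals with their first branch. Every triple derivable for $C$ is derivable for $C^\circ$, by induction on the derivation.

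WHILE becomes SKIP, and IF is replaced by its first premise. Since $\mathrm{mod}(C^\circ)\subseteq\mathrm{mod}(C)$, every other rule still applies, with ID followed by CONS-1 to discard extra variables.

The program $C^\circ$ amounts to a fixed sequence of assignments. Starting its non-input variables at zero gives an expression map $X\to Y$, which is equivariant by soundness. ∎

### A.2 Derived Constructions

If an assignment $c$ is a bijection whose inverse is an expression map, SEM-ASSGN gives $\{A\}\,c\,\{cAc^{-1}\}$. The conjugate is syntactic or computable whenever $A$ is.

*Proof of Lemma 4.6.* Let $r=(r_1,\dots,r_k)$, and take fresh variables $z_1,\dots,z_k,f$. The code has three phases.

1. For $i=1,\dots,k$ in turn: $\;z_i:=(z_1=\dots=z_{i-1}=0)\;?\;0:z_i$.
2. $f:=(z=0)\;?\;1:0$.
3. For $i=1,\dots,k$ in turn: $\;z_i:=z_i+f\,r_i;\ \ r_i:=r_i+f\,(e_i(s)-z_i)$.

For $0\le i\le k$, let $D^i$ act as $A$ on states with $z_1=\dots=z_i=0$, and as $B$ elsewhere. Neither action moves $z$, so $D^i$ is an action, and $D^0=A$.

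The $i$-th assignment of phase 1 commutes with both $A$ and $B$. Its output satisfies $z_1=\dots=z_i=0$ exactly when its input satisfies $z_1=\dots=z_{i-1}=0$. It is therefore valid from $D^{i-1}$ to $D^i$.

Let $c$ denote phase 2 and $\Psi$ phase 3. Then
$$\Psi c(s,r,z,f)=\begin{cases}(s,e(s),r,1)&\text{if }z=0,\\ (s,r,z,0)&\text{if }z\ne0.\end{cases}$$
This map is equivariant from $D^k$ to $B$. In the first case this is the hypothesis on $e$, together with the fact that $A$ fixes $r$. In the second case both actions are $B$.

Thus $c$ is valid from $D^k$ to $\Psi^{-1}B\Psi$. The assignments of $\Psi$ are invertible by expressions, and carry this action to $B$ by successive conjugation. SEQ completes the derivation.

Finally, a run of all of phase 1 sets $z=0$, so the final value of $r$ is $e(s)$. ∎

We use two further constructions.

**Loops.** For a test $\theta$, let "while $\theta$ do $C$" abbreviate
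$$q:=\theta;\ \mathbf{while}\ q\ \mathbf{do}\ (C;\ q:=\theta),$$
with $q$ fresh. If $\{A\}\,C\,\{A\}$ and $\theta$ is $A$-invariant, then $q:=\theta$ commutes with $A$. So SEM-ASSGN, SEQ, and WHILE show that the whole loop preserves $A$.

**Output.** Suppose $\{a\}\,C\,\{A\}$. Let $E$ be an expression map that is equivariant from $A$ to $b$, and whose value after $C$ is always $F$ of the input. Then $F$ is certifiable, with assertions of the same kind.

To see this, store $E$ in fresh variables $y'$ by Lemma 4.6, reaching the action $A\times b$. Exchange $y'$ and $y$ coordinatewise, using the invertible assignments $u:=u+v;\ v:=u-v;\ u:=u-v$. The resulting action is $b$ on $y$, so CONS-1 applies. A leading assignment $x_1:=x_1$ passes from the pre-condition $a_x$ to its lifting.

We also fix bijective expressions $\nu:\mathbb Z^k\to\mathbb N$, obtained by folding $\mathbb Z$ onto $\mathbb N$ and iterating Cantor's pairing function.

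### A.3 Theorem 4.2 with Computable Assertions

Conditions 2 and 4 trivially imply condition 1, and Appendix A.1 shows that 1 implies 3. We now show that 3 implies 2.

Let $P$ be an isochronous implementation and $d$ a default. A *configuration* $c\in\mathbb Z^k$ lists the variables and program counter of $P$. Invalid counters count as halted. Expressions define:

- the initial configuration $\iota(x)$;
- the one-step map $\delta$, which fixes halted configurations;
- the test $\mathit{halt}$ and the output map $\mathit{out}$.

Every configuration eventually halts, since all loops of $P$ terminate. Let $\omega(c)$ be its eventual output. Then $\omega$ is computable, $\omega\circ\delta=\omega$, and $\omega\circ\iota=F$. Isochrony says that
$$\mathit{halt}(\delta^j\iota(x))=\mathit{halt}(\delta^j\iota(a_gx))\quad\text{for all }j\ge0. \tag{3}$$

Take fresh blocks $r=(x',t,h,c,c')$ and $u\in Y$, and consider this program:

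```
store (x', t, h, c, c', u) := (x, 0, 0, ι(x), ι(x), 0);
while ¬halt(c) do
    c'_1 := δ_1(c); ...; c'_k := δ_k(c);
    h := ν(h, c);
    c_1 := c'_1; ...; c_k := c'_k;
    t := (t ≥ 0) ? t + 1 : t
```

The body replaces $c$ by $\delta(c)$, so the loop terminates from every state.

**Live variables.** The body has $L=2k+2$ assignments. Position $\ell$ is the point after $\ell$ of them, and position $L$ is identified with position 0. For $0\le i\le k$, declare the following variables *dead*:

- at position $i$, the variables $c'_{i+1},\dots,c'_k$;
- at position $k+1+i$, the variables $c_{i+1},\dots,c_k$ and $c'_1,\dots,c'_i$.

The other variables of $r$ are *live*. Each assignment has two properties:

(i) It reads only live variables, and a dead variable stays dead unless assigned.

(ii) The live values after it are an injective function of the live values before it.

For the assignment to $h$, property (ii) is the injectivity of $\nu$.

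**The action on $r$.** For $\xi\in X$, $j\geq0$, and $0\le\ell<L$, define $\rho_\ell(\xi,j)$ by starting from $r=(\xi,0,0,\iota\xi,\iota\xi)$ and executing $j$ copies of the body, followed by $\ell$ more assignments. The guard is ignored.

Call $r$ *genuine at $\ell$* if $r=\rho_\ell(\xi,j)+\Delta$, where $\Delta$ is zero on live variables. Necessarily $\xi=x'$ and $j=t$, so genuineness is decidable and the decomposition is unique. Define a computable action by
$$A^\ell_g(r)=\begin{cases}\rho_\ell(a_g\xi,j)+\Delta&\text{if $r$ is genuine at $\ell$},\\ r&\text{otherwise.}\end{cases}$$

Consider the assignment from position $\ell$ to $\ell+1$. By (i), it sends $\rho_\ell(\xi,j)+\Delta$ to $\rho_{\ell+1}(\xi,j')+\Delta'$, which is again genuine. Here $\Delta'$ is $\Delta$ with the assigned coordinate cleared, and $j'=j$ except at the last assignment, where $j'=j+1$. Neither depends on $\xi$, so the assignment is equivariant on genuine values.

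Conversely, suppose its result is genuine. The live part of that result agrees with some $\rho_{\ell+1}(\xi,j')$. For the last assignment we have $j'\ge1$, since it never produces $t=0$. In every case, then, this live part is the image of the live part of some $\rho_\ell(\xi,j)$. By (ii), the original value was genuine.

Thus non-genuine values stay non-genuine, and the assignment is equivariant from $A^\ell$ to $A^{\ell+1}$ everywhere.

**The full action.** Put $\omega_0(r)=\omega(c)$. For $0<\ell<L$, let $\omega_\ell(r)$ be the value of $\omega_0$ after the rest of the body has run. Because $\omega\circ\delta=\omega$, every assignment preserves this quantity as the position advances. Define
$$B^\ell_g(x,r,u)=\Big(a_gx,\ A^\ell_gr,\ b_g\big(u+\omega_\ell(r)\big)-\omega_\ell(A^\ell_gr)\Big).$$
This is the conjugate of $a\times A^\ell\times b$ by a computable bijection, so it is a computable action. Each assignment is valid from $B^\ell$ to $B^{\ell+1}$.

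The test $\mathit{halt}(c)$ is $B^0$-invariant, by (3) on genuine values and trivially on the others. Hence the loop preserves $B^0$.

**Entry and exit.** Since $\omega_0(\rho_0(x,0))=F(x)$ and $F$ is equivariant,
$$B^0_g(x,\rho_0(x,0),0)=(a_gx,\rho_0(a_gx,0),0).$$
So Lemma 4.6 takes the first line from $a$ to $B^0$. For the output, let
$$E=\mathit{halt}(c)\;?\;\mathit{out}(c)+u:d(x).$$
On the invariant set of halted states, $E=u+\omega_0(r)$, which transforms by $b$. On the other states, $E=d(x)$, which also transforms by $b$. After an actual run, $E=F(x)$. The output construction finishes the proof. ∎

### A.4 Theorem 4.2 with Syntactic Assertions

We show that 3 implies 4 under the additional hypothesis. The Kalmár elementary functions on $\mathbb N$ are generated under substitution by constants, projections, addition, truncated subtraction, floor division, and $2^u$ [7, 9]. Coding integers by sign and magnitude, the expression maps are therefore exactly the elementary maps. We use the standard facts that these are closed under bounded recursion, and that each is bounded by an exponential tower of fixed height.

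Let $T(0)=1$ and $T(i+1)=2^{T(i)}$. Let $\lambda(x)$ be the least $i$ with $\|x\|\le T(i)$. Since $T(\lambda(x))\le2^{\|x\|}$, both $\lambda$ and $T\circ\lambda$ are elementary. Every elementary map increases $\lambda$ by at most a constant. Keeping the notation of Appendix A.3, let $D\ge1$ be such a constant for both $\iota$ and $\delta$.

Call a pair $(x',h)$ *good, of age $j\ge0$*, if $h=T(\lambda(x')+j)$. Goodness and age are elementary. On good pairs define
$$A_g(x',h)=\big(a_gx',\,T(\lambda(a_gx')+j)\big),\qquad \kappa(x',h)=\delta^{\lfloor j/D\rfloor}\iota(x').$$
On other pairs, let $A_g$ be the identity and let $\kappa$ be zero. Then $A$ is an action that preserves goodness and age.

For fixed $g$, the difference $\lambda(a_gx')+j-\lambda(h)$ is bounded above by a constant. Every configuration met while computing $\kappa$ has $\lambda$ at most $\lambda(h)+D$. So both computations are bounded by a fixed tower over $h$, and $A_g$ and $\kappa$ are elementary. They are therefore expression maps.

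Consider this program:

```
store (x', h) := (x, T(λ(x)));
while good(x', h) ∧ ¬halt(κ(x', h)) do
    h := good(x', h) ? 2^h : h
```

Lemma 4.6 takes the first line from $a$ to $a\times A$. The body increments the age of a good pair and fixes every other pair, so it commutes with $a\times A$. The guard is invariant by (3). The loop terminates from every state, because $P$ halts on $x'$.

Let $E$ be $\mathit{out}(\kappa(x',h))$ when the pair is good and $\kappa(x',h)$ is halted, and $d(x)$ otherwise. The first case defines an invariant set, on which $E=F(x')$. Hence $E$ is equivariant, and the output construction applies with syntactic assertions. ∎

## B Appendix for Section 5

We use two classical tools.

**Diophantine witnesses.** The MRDP theorem [8] states that every computably enumerable $W\subseteq\mathbb Z^k$ has the form $\{w:\exists z\in\mathbb Z^l.\ p(w,z)=0\}$ for an integer polynomial $p$.

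**Tables.** There are a test $\mathit{mem}(w,x)$ and an expression map $\mathit{val}(w,x)$ with the following properties. Each set $T_w=\{x:\mathit{mem}(w,x)\}$ is finite and computable from $w$. Given a finite $T\subseteq X$ and a function $f:T\to Y$, one can compute codes $w$ of arbitrarily large norm with $T_w=T$ and $\mathit{val}(w,\cdot)=f$ on $T$.

Indeed, by the Chinese remainder theorem, Gödel's expression $u\bmod(1+(i+1)v)$ produces any prescribed finite sequence of natural numbers. Take $i=\nu(x)$. The code $w$ contains a bound on $i$, one pair $(u,v)$ for membership, $m$ pairs and an offset for the values, and an unused coordinate for padding.

### B.1 Certification by Search

*Proof of Lemma 5.2.* Choose $p$ for $W$, and put
$$\theta^*(w,z,x)\;=\;\big(p(w,z)=0\big)\wedge\theta(w,x).$$
For every value of $(w,z)$, this test is invariant in $x$: either it is always false, or $w\in W$.

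Let $K=k+l$. With fresh variables $N,i,f,w,z$, run this program:

```
while ¬θ*(w, z, x) do
    f := (N ≥ 1 ∧ 0 ≤ i < N^K − 1);
    i := f ? i + 1 : 0;
    N := f ? N : |N| + 1;
    (w, z) := the K lowest base-N digits of i, each minus ⌊N/2⌋
```

The last line stands for $K$ ordinary assignments. From any state, iterating the body takes $N$ through all sufficiently large values, and for each takes $i$ through $0,\dots,N^K-1$. It therefore visits every $(w,z)\in\mathbb Z^K$. The covering hypothesis gives termination.

The body neither reads nor writes $x$, so each assignment commutes with the lifting of $a$. The guard is invariant, so the loop preserves $a$.

Finally, let $E=\theta^*\;?\;e(w,x):d(x)$. It equals $F(x)$ on the invariant set where $\theta^*$ holds, and $d(x)$ elsewhere. So it is equivariant, and the output construction applies. ∎

### B.2 Infinite Orbits

*Proof of Lemma 5.3.* By (1), we may replace $\beta$ by an iterate so that $\|a_sx\|\le\beta(\|x\|)$ for every generator or inverse generator $s$. Define
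$$\tau(u,v)=(v,\ u+\beta(v)).$$
This is a bijection of $\mathbb Z^2$, with inverse $(u,v)\mapsto(v-\beta(u),u)$.

Call the second coordinate of a point its *height*. The map $\tau$ sends $\mathbb N^2$ into itself, and there it raises a height $v$ to at least $\beta(v)>v$. So $\mathbb N^2$ is partitioned into *rays* $w_0,\tau w_0,\tau^2w_0,\dots$ with $\tau^{-1}w_0\notin\mathbb N^2$.

Say that $w\in\mathbb N^2$ *fits* $x$ if it is the first point of its ray with height at least $\|x\|$. This is a test, since it depends only on $w$, $\tau^{-1}w$, and $\|x\|$. Each ray has exactly one point that fits $x$.

Let $Y=X\times\mathbb Z^2\times\mathbb Z^2$. If $w$ fits $x$, define
$$b_g(x,w,w')=(a_gx,\ \tau^iw,\ \tau^{2i}w'),$$
where $\tau^iw$ is the point of the same ray that fits $a_gx$. Let $b_g$ fix all other triples. The exponents $i$ add under composition, so $b$ is an action.

If $w$ fits $x$, then $\|a_sx\|$ is at most the height of $\tau w$. So $i\le1$ for a generator or inverse generator $s$, and applying this to $s^{-1}$ gives $i\ge-1$. Thus $b_s$ is a finite case distinction between expression maps, and $b$ is syntactic.

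The point $o=(0,0)$ begins a ray. Define
$$F(x)=(x,\ \tau^jo,\ \tau^{2j}o),\qquad\text{where }j\geq 0\text{ and }\tau^jo\text{ fits }x.$$
This function is computable and equivariant, and $\|F(x)\|\ge\beta^j(\|x\|)$. On an infinite orbit $\|x\|$ is unbounded, and hence so is $j$. By (1), no expression map agrees with $F$ there. ∎

### B.3 Finite Orbits

*Proof of Lemma 5.4.* Let $X_N$ be the union of the orbits that meet $\{\|x\|\le N\}$. It is finite and computable from $N$.

Remainder and quotient by $|X_N|$ identify $\mathbb Z$ with $X_N\times\mathbb Z$. Acting on the first factor gives a syntactic action $c^N$ on $\mathbb Z$, whose projection to $X_N$ is an equivariant expression map.

**Claim.** *For some $N$, every orbit has an equivariant map into $X_N$.*

Suppose not. The existence of such a map is decidable for a given orbit. So for each $N$ we can compute a point $\xi_N$ whose orbit has no equivariant map into $X_N$. Compute table codes $w_N$ such that
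$$T_{w_N}=X_N,\qquad \|w_N\|>\beta^i(\|\xi_i\|)\ \text{ for all }i<N.$$
Choose a polynomial $p$ for the computably enumerable set $\{w_N:N\geq0\}$, and compute witnesses $z_N$ by search.

The test $\theta=(p(w,z)=0)\wedge\mathit{mem}(w,x)$ is invariant in $x$. Hence
$$b_g(x,w,z,t)=\begin{cases}(a_gx,w,z,t)&\text{if }\theta\text{ holds},\\ (x,w,z,c^0_gt)&\text{otherwise}\end{cases}$$
is a syntactic action. Let $F(x)=(x,w_N,z_N,0)$, where $N$ is least with $x\in X_N$. This is computable and equivariant, so by hypothesis there is a default $d$.

Take $D$ as in (1) for $d$, and write $d(\xi_D)=(x,w,z,t)$. There are two cases.

- If $\theta$ holds at this point, then $w=w_N$ for some $N$. Since $\|w\|\le\beta^D(\|\xi_D\|)$, we have $N\le D$. The first coordinate then maps the orbit of $d(\xi_D)$ equivariantly into $X_D$.
- If $\theta$ fails, the last coordinate gives an equivariant map from that orbit into $X_0\subseteq X_D$.

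In both cases, composing with $d$ contradicts the choice of $\xi_D$. This proves the claim.

Fix $N$ as in the claim, and choose on each orbit the lexicographically first equivariant map into $X_N$. Identifying $X_N$ with $X_N\times\{0\}$ gives a computable equivariant function from $a$ to $c^N$. This specification has a default. Composing the default with the projection to $X_N$ gives the required map. ∎

### B.4 The Characterization

*Proof of Theorem 5.1.* Condition 1 trivially implies condition 2.

Assume condition 2. Lemma 5.3 and Corollary 4.4 show that all orbits are finite. Lemmas 4.5 and 5.4 then give the map with finite image, so condition 3 holds.

Assume condition 3, let $\pi$ be the map with finite image, and consider any specification. On the image of $\pi$, the function $F$ is a finite case distinction. So $F\circ\pi$ is an expression map, and it is a default.

Let $W$ consist of the codes $w$ for which $T_w$ is invariant and $\mathit{val}(w,\cdot)=F$ on $T_w$. This set is decidable, since $T_w$ is finite and invariance can be checked on generators. Every orbit equals $T_w$ for some $w\in W$. Lemma 5.2 gives condition 1. ∎

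*Proof of Corollary 5.5.* For part 1, the constant map to a fixed point is equivariant and has finite image.

For part 2, let $\Gamma=\{a_g:g\in G\}$. For each subgroup $K\le\Gamma$ that occurs as a stabilizer, choose a point $x_K$ that it fixes. Given $x$, let $x^*$ be the lexicographically least point of its orbit, let $K$ be the stabilizer of $x^*$, and write $x=\gamma x^*$. Put $\pi(x)=\gamma x_K$.

This is well defined because $\gamma$ is determined up to right multiplication by $K$. It is equivariant and has finite image. Since $\Gamma$ is finite, a finite case distinction by tests computes it.

For part 3, an affine map is determined by its values at the origin and the standard basis vectors. If these points have finite orbits, then $\Gamma$ is finite. Theorem 5.1 and part 2 finish the proof. ∎
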